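# A Uniform and Stable Analytical Solution for Covariance Sketching With O(NK) Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter gives a non-iterative method that recovers every $N\times N$ positive semi-definite (PSD) matrix of rank at most $K\le N/4$ from one fixed set of $\mathcal O(NK)$ structured rank-one measurements. The method uses only eigendecompositions and linear least squares. With high probability over the design, its Frobenius error is $\mathcal O(\tau+K\eta)$ for all PSD matrices simultaneously. Here $\tau$ is the sum of the eigenvalues beyond the $K$th, and $\eta$ bounds the noise in each measurement. The bound depends on neither $N$ nor the condition number. The first step returns an approximate null space of codimension $3K$, on which the quadratic form of the matrix is $\mathcal O(\tau/K+\eta)$. When $K$ lies between a large multiple of $\log N$ and $\sqrt{N/\log N}$, every algorithm needs $\Omega(NK^2)$ independent Gaussian rank-one measurements to give this uniform null space guarantee.**

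***Index Terms*—Covariance sketching, rank-one measurements, null space learning, uniform recovery, stability.**

## I. Introduction

Estimating a nearly low-rank covariance matrix from power measurements is a basic task in array processing, optical imaging and quantum tomography. A sensing system is usually built once and then applied to unknown inputs. One therefore wants a *uniform* guarantee, under which a single design serves every matrix, and the guarantee should survive noise and a full-rank spectral tail.

Existing methods fall into two groups. The first is iterative. Convex programs are uniform and stable with $\mathcal O(NK)$ Gaussian measurements [2], [3], and nonconvex alternatives are studied in [4], [5], [6].

The second group is analytical. Wang et al. [1] find the null space from small compressions of the matrix and then solve for a small core. Their guarantee concerns a fixed matrix of exact rank $K$ without noise. The algebraic constructions in [7], [8] also exclude exceptional matrices, and the Nyström error bounds in [9] assume a matrix independent of the sketch. Forbes and Shpilka [10] recover all rank-$K$ matrices by linear algebra from $4NK$ bilinear measurements, and leave stability open. For $K=1$, the stability guarantee for polarization uses $\mathcal O(N\log N)$ measurements [11], while the error bounds of [12] deteriorate with $N$.

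We give an analytical method that is uniform, uses $\mathcal O(NK)$ measurements, and has an error bound that is linear in the noise and independent of $N$. To our knowledge, no earlier non-iterative method has all these properties, even for $K=1$. We also show that measuring small compressions, as in [1], has an information-theoretic advantage. For uniform null space learning, in the range of $K$ stated above, it saves a factor of order $K$ over Gaussian measurements, whatever algorithm processes the latter.

The key idea is to threshold the eigenvalues of all compressions at a common level and average the resulting local null space projectors. Positivity then controls the matrix outside a small subspace. This is a matrix analogue of the use of nonnegativity in the Count-Min sketch [13].

## II. Problem Formulation

Let $1\le K\le N/4$, and let $R\in\mathbb C^{N\times N}$ be PSD of any rank. We observe

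$$y_m=a_m^HRa_m+e_m,\qquad |e_m|\le\eta,\qquad m=1,\dots,M. \tag{1}$$

The matrix and the real noise $e_m$ may both depend on the vectors $a_m$. Let $R_K$ be a best rank-$K$ approximation of $R$, and put

$$\tau=\operatorname{tr}(R-R_K),\qquad \varphi=\tau/\sqrt K+\eta,\qquad \kappa=\tau+K\eta .$$

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Eigenvalues $\lambda_j$ and singular values $s_j$ are in decreasing order. An *isometry* is a matrix with orthonormal columns. The letters $c,C$ denote positive absolute constants that may change between lines.

With $\mathcal O(NK)$ standard Gaussian vectors, convex programming achieves [2], [3]

$$\|\hat R-R\|_F\le C\varphi . \tag{2}$$

Some applications, such as interference avoidance, need only directions that carry little power. If $P$ is the orthogonal projector onto an estimated null space, define its *leakage* as

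$$\|PRP\|_2=\max\{u^HRu:\ Pu=u,\ \|u\|_2=1\}.$$

The bound (2) yields leakage $\mathcal O(\tau/\sqrt K+\eta)$. Frequent Directions [14] achieves $\mathcal O(\tau/K)$, but it processes the underlying data vectors nonlinearly and cannot be run on (1).

The design of [1] measures the compressions of $R$ to $\operatorname{span}(v_1,\dots,v_K,v_j)$ for $j>K$, where $\{v_j\}$ is an orthonormal basis. It is not uniform: the two matrices $xx^H$ with $x=v_{K+1}\pm v_{K+2}$ have identical compressions. Our goal is a uniform analytical solution with leakage $\mathcal O(\tau/K+\eta)$ and error $\mathcal O(\kappa)$.

## III. Proposed Method

### A. Measurement Design

Set $k=3K$. Let $b$ be the least power of two with $b\ge C_1K$, and let $n=\lceil C_2N/b\rceil$ and $L=C_3NK$. Here $C_1,C_2,C_3$ are sufficiently large absolute integers. Write $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$.

Draw $\Gamma_1,\dots,\Gamma_n\in\mathbb C^{N\times b}$ with independent $\mathcal{CN}(0,1/b)$ entries. Put $\Psi=\operatorname{avg}_i\Gamma_i\Gamma_i^H$ and $V_i=\Psi^{-1/2}\Gamma_i$, so that

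$$\operatorname{avg}_iV_iV_i^H=I. \tag{3}$$

*Proposition 1:* With probability at least $1-Ce^{-N}$, the following holds. For every $r\le k$, every isometry $U\in\mathbb C^{N\times r}$ and every diagonal $\Sigma\succeq0$, there are isometries $W_i\in\mathbb C^{b\times r}$ with

$$\operatorname{avg}_i\|(V_i^HU-W_i)\Sigma^{1/2}\|_F^2\le\tfrac1{256}\operatorname{tr}\Sigma . \tag{4}$$

*Proof:* See Appendix A. □

Let $w$ range over the vectors of $b+1$ mutually unbiased bases of $\mathbb C^b$ [15]. The first group of measurement vectors is $a_{i,w}=\sqrt b\,V_iw$. By (3), their average squared norm is $N$, as for standard Gaussian vectors. The noiseless measurements equal $b\,w^HG_iw$, where $G_i=V_i^HRV_i$.

The traceless matrices diagonal in the different bases form an orthogonal decomposition of the traceless Hermitian matrices. Hence $\sum_w(w^HHw)^2=\|H\|_F^2+(\operatorname{tr}H)^2$ for Hermitian $H$. The Hermitian least-squares (LS) estimate $\hat G_i$ therefore satisfies

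$$\|D_i\|_F\le\sqrt2\,\eta,\qquad D_i=\hat G_i-G_i . \tag{5}$$

The second group consists of $L$ pairs $p_l,q_l$ of independent $\mathcal{CN}(0,I)$ vectors. Let $z_l$ be the difference of the two measurements in pair $l$, and let $A_l=p_lp_l^H-q_lq_l^H$. Then $|z_l-\operatorname{tr}(A_lR)|\le2\eta$.

*Proposition 2:* There are absolute constants $\alpha,\beta>0$ such that, with probability at least $1-Ce^{-cN}$, every Hermitian $H$ has the following properties.

(a) If $\operatorname{rank}H\le2k$, then $\alpha\|H\|_F\le\frac1L\sum_l|\operatorname{tr}(A_lH)|\le\beta\|H\|_F$.

(b) The vector $(\operatorname{tr}(A_lH))_l$ is a sum $u+v$ with $\|u\|_2\le C\sqrt L\|H\|_*$ and $\|v\|_1\le CN\|H\|_*$.

*Proof:* See Appendix B. □

Fix a design satisfying both propositions. The rest of the analysis of the method is deterministic.

### B. Recovering an Approximate Null Space

Pool the $nb$ eigenvalues of $\hat G_1,\dots,\hat G_n$, and let $\theta$ be the $(2nK+1)$th largest. Let $Q_i$ project onto the eigenvectors of $\hat G_i$ with eigenvalues at most $\theta$. Form

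$$\Phi=\operatorname{avg}_iV_iQ_iV_i^H . \tag{6}$$

Let $B\in\mathbb C^{N\times k}$ contain orthonormal eigenvectors for the $k$ smallest eigenvalues of $\Phi$. Put $P=I-BB^H$ and $E=PRP$.

*Proposition 3:* For every PSD $R$,

$$\|E\|_2\le10\tau/K+20\eta,\qquad \operatorname{tr}E\le25\sqrt K\varphi,\qquad \|E\|_F\le45\varphi . \tag{7}$$

*Proof:* By the choice of $\theta$, the projectors $I-Q_i$ have average rank at most $2K$. Apply (4) with $U=B$ and $\Sigma=I$. Since $\|(I-Q_i)W_i\|_F^2\le\operatorname{rank}(I-Q_i)$,

$$\operatorname{tr}B^H(I-\Phi)B=\operatorname{avg}_i\|(I-Q_i)V_i^HB\|_F^2\le\big(\sqrt{2K}+\sqrt k/16\big)^2\le\tfrac45k .$$

The $k$ smallest eigenvalues of $\Phi$ thus have mean at least $1/5$, and so

$$\Phi\succeq P/5 . \tag{8}$$

Put $Z=R^{1/2}$ and $F_i=Q_iG_iQ_i$. By (8), $ZPZ\preceq5\operatorname{avg}_iZV_iQ_iV_i^HZ$. The left side has the same nonzero eigenvalues as $E$, and the $i$th matrix in the average has the same nonzero eigenvalues as $F_i$. Therefore, in each of the three norms,

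$$\|E\|\le5\operatorname{avg}_i\|F_i\| . \tag{9}$$

We next bound $\theta$. The block diagonal matrix $\bigoplus_i\hat G_i$ is a sum of three terms. The term from $R_K$ is PSD of rank at most $nK$. The term from $R-R_K$ is PSD with trace $n\tau$. The noise term has squared Frobenius norm at most $2n\eta^2$. With $h=\lfloor nK/2\rfloor+1$, Weyl's inequality gives

$$\theta\le\lambda_{nK+2h-1}\Big(\bigoplus_i\hat G_i\Big)\le\frac{n\tau}h+\sqrt{\frac{2n\eta^2}h}\le\frac{2\varphi}{\sqrt K}.$$

Since $F_i=Q_i\hat G_iQ_i-Q_iD_iQ_i$, it follows that $\lambda_j(F_i)\le2\varphi/\sqrt K+s_j(D_i)$. By (5),

$$\|F_i\|_2\le2\tau/K+4\eta,\qquad \Big(\sum_{j\le K}\lambda_j(F_i)^2\Big)^{1/2}\le4\varphi . \tag{10}$$

The contribution of $R_K$ to $F_i$ is PSD of rank at most $K$. Hence $\sum_{j>K}\lambda_j(F_i)\le\operatorname{tr}V_i^H(R-R_K)V_i$, and the right side has average $\tau$. Thus $\operatorname{avg}_i\operatorname{tr}F_i\le4\sqrt K\varphi+\tau\le5\sqrt K\varphi$.

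Finally, $\sum_{j>K}\lambda_j(F_i)^2\le(\operatorname{tr}F_i)^2/K$, so $\operatorname{avg}_i\|F_i\|_F\le9\varphi$. Substituting the three bounds in (9) proves (7). □

### C. Recovering the Cross Term

With $S_0=B^HRB$ and $Y_0=PRB$, we have

$$R=BS_0B^H+Y_0B^H+BY_0^H+E .$$

The cross term $Y_0$ vanishes for exact low rank without noise. In general it can be of order $\sqrt{\|R\|_2\|E\|_2}$, so it cannot be dropped. We express it in terms of the unknown core. For Hermitian $S\in\mathbb C^{k\times k}$, define

$$Y(S)=\arg\min_{Y:\,B^HY=0}\ \operatorname{avg}_i\big\|Q_i\big(\hat G_i-V_i^H(BS+Y)B^HV_i\big)\big\|_F^2 , \tag{11}$$

$$\mathcal R(S)=BSB^H+Y(S)B^H+BY(S)^H . \tag{12}$$

The model in (11) is deliberately one-sided, so that its residual contains a factor controlled by (10) on every block.

*Proposition 4:* Problem (11) has a unique solution, which is affine in $S$. Moreover, $\|R-\mathcal R(S_0)\|_*\le C\kappa$.

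*Proof:* We first show that every $Y\in\mathbb C^{N\times k}$ with $B^HY=0$ satisfies

$$\operatorname{avg}_i\|Q_iV_i^HYB^HV_i\|_*\ge\tfrac1{16}\|Y\|_* . \tag{13}$$

Take a compact singular value decomposition $YB^H=U\Sigma U'^H$, so that $PU=U$. Put $U_i=V_i^HU$ and $U_i'=V_i^HU'$. Let $W_i,W_i'$ be the corresponding isometries from (4). Then

$$\|Q_iU_i\Sigma U_i'^H\|_*\ge\|Q_iU_i\Sigma\|_*-\|U_i\Sigma^{1/2}\|_F\|(U_i'-W_i')\Sigma^{1/2}\|_F ,$$

and

$$\begin{aligned}\|Q_iU_i\Sigma\|_*&\ge\operatorname{Re}\operatorname{tr}(W_i^HQ_iU_i\Sigma)\\&\ge\operatorname{tr}(U_i^HQ_iU_i\Sigma)-\|U_i\Sigma^{1/2}\|_F\|(U_i-W_i)\Sigma^{1/2}\|_F .\end{aligned}$$

By (8), the last trace has average at least $\operatorname{tr}\Sigma/5$. By (3), (4) and Cauchy–Schwarz, each subtracted term has average at most $\operatorname{tr}\Sigma/16$. As $1/5-1/8>1/16$, this proves (13). The linear map in (11) is therefore injective, which gives uniqueness and affine dependence on $S$.

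Since $(BS_0+Y_0)B^H=R-RP$, the residual of (11) at $(S_0,Y_0)$ is

$$(Q_iV_i^HZ)(ZPV_i)+Q_iD_i .$$

By (10), $\|Q_iV_i^HZ\|_2^2=\|F_i\|_2\le4\kappa/K$ for every $i$. By (3) and (7), $\operatorname{avg}_i\|ZPV_i\|_F^2=\operatorname{tr}E\le25\kappa$. The root mean square residual is thus at most $12\kappa/\sqrt K$.

Put $X=Y(S_0)-Y_0$. The family $(Q_iV_i^HXB^HV_i)_i$ is an orthogonal projection of that residual, so it obeys the same bound. Its members have rank at most $k$, so (13) gives

$$\|X\|_*\le16\sqrt k\cdot12\kappa/\sqrt K\le C\kappa .$$

Finally, $\|R-\mathcal R(S_0)\|_*\le\operatorname{tr}E+2\|X\|_*\le C\kappa$. □

### D. Recovering R

Only the $k^2$ real parameters of $S$ remain. Let $\mathcal L=\{\mathcal R(S)-\mathcal R(0)\}$. This is a real linear space of dimension $k^2$, and its elements have rank at most $2k$. Let $\ell_l$ be the Frobenius norm of the orthogonal projection of $A_l$ onto $\mathcal L$. As in bounded-influence regression, we give less weight to measurements with large leverage $\ell_l$:

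$$\hat S=\arg\min_{S=S^H}\sum_{l=1}^L\omega_l\big(z_l-\operatorname{tr}(A_l\mathcal R(S))\big)^2,\qquad\omega_l=\frac k{k+\ell_l}. \tag{14}$$

The complete procedure is Algorithm 1. It does not need to know $\tau$ or $\eta$.

> **Algorithm 1: Uniform Analytical Recovery**
>
> **Input:** $K$, the design of Section III-A, and its measurements.
>
> **Step 1:** Compute the LS estimates $\hat G_i$ and the projectors $Q_i$. Obtain $B$ from (6).
>
> **Step 2:** Solve (11) to obtain the affine map $\mathcal R$ in (12).
>
> **Step 3:** Compute the weights and solve (14).
>
> **Output:** $P=I-BB^H$ and $\hat R=\mathcal R(\hat S)$.

## IV. Sample and Computational Complexity Analysis

### A. Sample Complexity and Stability

**Theorem 1:** Let $1\le K\le N/4$. The design of Section III-A uses $M\le CNK$ rank-one measurements. With probability at least $1-Ce^{-cN}$, simultaneously for all PSD $R$, all $\eta\ge0$ and all noise with $|e_m|\le\eta$, Algorithm 1 satisfies

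$$\|PRP\|_2\le10\tau/K+20\eta, \tag{15}$$

$$\|\hat R-R\|_F\le C(\tau+K\eta). \tag{16}$$

In particular, it recovers every PSD matrix of rank at most $K$ exactly from noiseless data.

*Proof:* We have $M=nb(b+1)+2L\le CNK$, and (15) is part of Proposition 3.

For any $\Delta\in\mathcal L$, put $d_l=\operatorname{t r}(A_l\Delta)$ and $\Lambda^2=\frac1L\sum_l\omega_ld_l^2$. We first bound $\|\Delta\|_F$ by $\Lambda$. If $H$ is a standard Gaussian element of $\mathcal L$, then $\mathbb E|\operatorname{tr}(A_lH)|=\sqrt{2/\pi}\,\ell_l$ and $\mathbb E\|H\|_F\le k$. Proposition 2(a) therefore gives $\frac1L\sum_l\ell_l\le2\beta k$. By the same proposition and Cauchy–Schwarz,

$$\alpha\|\Delta\|_F\le\frac1L\sum_l|d_l|\le\Lambda\Big(\frac1L\sum_l\omega_l^{-1}\Big)^{1/2}\le\sqrt{1+2\beta}\,\Lambda . \tag{17}$$

In particular, (14) has a unique solution.

Now take $\Delta=\hat R-\mathcal R(S_0)$. Apply Propositions 2(b) and 4 to $R-\mathcal R(S_0)$, and absorb the noise into $u$. This gives

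$$z_l-\operatorname{tr}(A_l\mathcal R(S_0))=u_l+v_l,\qquad\|u\|_2\le C\sqrt L\,\kappa,\qquad\|v\|_1\le CN\kappa .$$

We have $\omega_l\le1$ and $\omega_l|d_l|\le\omega_l\ell_l\|\Delta\|_F\le k\|\Delta\|_F$. The normal equations of (14) now yield

$$\Lambda^2=\frac1L\sum_l\omega_ld_l(u_l+v_l)\le C\kappa\Lambda+\frac{CNk}L\kappa\|\Delta\|_F\le C\kappa\Lambda ,$$

where the last step uses (17) and $L=C_3NK$. Hence $\|\Delta\|_F\le C\kappa$, and Proposition 4 gives (16). □

The order $NK$ is necessary, since rank-$K$ PSD matrices have $2NK-K^2$ real parameters. The term $\tau/K$ in (15) is optimal for codimension $3K$ even when $R$ is known. Indeed, a projector of rank $3K+1$ has leakage one on every such subspace, and $\tau=2K+1$. If a PSD estimate is required, projecting $\hat R$ onto the PSD cone preserves (16).

For bounded $K$, including phase retrieval, (16) matches the convex bound (2) up to a constant. For growing $K$, it loses a factor $\sqrt K$ on the tail and $K$ on the noise. A few sign-based corrections, of the kind used in [5], remove these factors at the price of iterating.

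*Corollary 1:* Start from $R^{(0)}=\hat R$. At step $t$, put

$$r_l=z_l-\operatorname{tr}(A_lR^{(t)}),\qquad\bar r=\frac1L\sum_l|r_l|,\qquad J=\frac1L\sum_l\operatorname{sign}(r_l)A_l,$$

and set $R^{(t+1)}=R^{(t)}+\beta^{-2}\bar r\,(J-PJP)$. For every design satisfying Propositions 1 and 2, $\|R^{(t)}-R\|_F\le C\varphi$ for all $t\ge C\log(2K)$.

*Proof:* See Appendix C. □

### B. Computational Complexity

We count an eigendecomposition as cubic in its size. Step 1 handles $n$ blocks of size $\mathcal O(K)$ and one $N\times N$ eigendecomposition. Step 2 is one LS problem with $\mathcal O(NK)$ equations and unknowns and $k^2+1$ right-hand sides. Step 3 has $k^2$ unknowns. Dense linear algebra gives a total of $\mathcal O(N^3K^3)$ operations, whatever the spectrum or noise level. We claim no speed advantage over first-order methods.

## V. Comparison With Unstructured Measurements

The next result shows that the block structure is responsible for (15).

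**Theorem 2:** Let $N$ be sufficiently large, let $N\log^2N\le M\le N^2$, and let $a_1,\dots,a_M$ be independent $\mathcal{CN}(0,I)$ vectors. With probability at least $1-C/\log^2N$, the following holds. For every rule mapping the data to an orthogonal projector $P$ of rank at least $3N/4$, there are a PSD matrix $R$ and a noise vector with

$$\operatorname{tr}R\le2,\qquad\max_m|e_m|\le C\sqrt{\frac{\log N}N},\qquad\|PRP\|_2\ge c\sqrt{\frac NM}.$$

*Proof:* See Appendix D. □

Suppose a rule guarantees leakage $C_0(\tau/K+\eta)$ uniformly, where $K\le\sqrt{N/\log N}$. Theorem 2 then forces $\sqrt{N/M}\le CC_0/K$, that is,

$$M\ge cNK^2/C_0^2 .$$

Designs with $M<N\log^2N$ are excluded by adding measurements, provided $K\ge CC_0\log N$.

Conversely, apply (2) with $K^2$ in place of $K$, and discard the top $3K$ eigenvectors of the estimate. The leakage is at most $\lambda_{3K+1}(R)+2\|\hat R-R\|_2\le C(\tau/K+\eta)$. In this range of $K$, Gaussian designs therefore need $\Theta(NK^2)$ measurements, whereas $\mathcal O(NK)$ structured measurements suffice.

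## VI. Conclusion

We obtained a uniform analytical solution from $\mathcal O(NK)$ rank-one measurements, with an error bound independent of the dimension and the condition number. Its null space estimate has optimal-order leakage, which Gaussian designs of the same size cannot attain in the range of Section V.

The results are theoretical, and the design constants are large. Our noise bounds use the largest noise entry, whereas the convex guarantees allow an average. Whether a non-iterative method can remove the factors of $K$ separating (16) from (2) remains open.

## Appendix

We use the standard Gaussian concentration, singular value, covering and Bernstein bounds in [16].

### A. Proof of Proposition 1

Related subspace-preserving properties of random maps appear in quantum error correction [17]. We give a direct proof. Put $\epsilon=2^{-23}$ and take $C_1\ge3/\epsilon^2$.

*Equal weights.* For $X\in\mathbb C^{b\times r}$, let $d(X)^2=\sum_{j\le r}(s_j(X)-1)^2$. The function $d$ is 1-Lipschitz in the Frobenius norm. For a fixed isometry $U$, put $f(U)^2=\operatorname{avg}_id(\Gamma_i^HU)^2$. Then

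$$\mathbb Ef(U)^2\le\mathbb E\|U^H\Gamma_1\Gamma_1^HU-I\|_F^2=r^2/b\le\epsilon^2r .$$

Gaussian concentration gives $\Pr\{f(U)>2\epsilon\sqrt r\}\le e^{-nb\epsilon^2r}$. The isometries have a Frobenius $\epsilon\sqrt r$-net of size at most $(3/\epsilon)^{2Nr}$. For large $C_2$, with probability at least $1-Ce^{-N}$, we therefore have $f\le2\epsilon\sqrt r$ on the nets for all $r\le k$, and also $\|\Psi^{1/2}-I\|_2\le\epsilon$.

On this event $f$ is 2-Lipschitz in $U$, so $f\le4\epsilon\sqrt r$ on all isometries. Furthermore,

$$\operatorname{avg}_i\|(V_i-\Gamma_i)^HU\|_F^2=\|(I-\Psi^{1/2})U\|_F^2\le\epsilon^2r .$$

The triangle inequality and Cauchy–Schwarz now give, for every isometry with $r\le k$ columns,

$$\operatorname{avg}_i\sum_{j\le r}|s_j(V_i^HU)-1|\le5\epsilon r . \tag{18}$$

*General weights.* Permute the columns so that the diagonal entries $\sigma_j$ of $\Sigma$ are nonincreasing. Put $\rho=2^{-10}$ and $X_i=V_i^HU$. Take the Cholesky factorization $X_i^HX_i+\rho^2I=T_i^HT_i$, where $T_i$ is upper triangular with diagonal entries $t_{ij}>0$.

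The matrix $T_i\Sigma$ has the same singular values as $X_i\Sigma$ stacked on $\rho\Sigma$. Hence

$$\|X_i\Sigma\|_*+\rho\operatorname{tr}\Sigma\ge\|T_i\Sigma\|_*\ge\sum_j\sigma_jt_{ij}\ge\sum_j\sigma_j(1+\log t_{ij}). \tag{19}$$

Let $X_i^{(h)}$ consist of the first $h$ columns of $X_i$. Comparing leading principal minors gives

$$\sum_{j\le h}\log t_{ij}=\sum_{j\le h}\log\sqrt{s_j(X_i^{(h)})^2+\rho^2}\ge-\frac1\rho\sum_{j\le h}|s_j(X_i^{(h)})-1| .$$

The inequality follows from $\log x\ge1-1/x$ with $x=\max(s_j,\rho)$. By (18), these partial sums have average at least $-5\epsilon h/\rho$. Summation by parts in (19) yields

$$\operatorname{avg}_i\|X_i\Sigma\|_*\ge(1-\rho-5\epsilon/\rho)\operatorname{tr}\Sigma\ge(1-2^{-9})\operatorname{tr}\Sigma .$$

Let $W_i$ be an isometric polar factor of $X_i\Sigma$. By (3), the left side of (4) equals $2\operatorname{tr}\Sigma-2\operatorname{avg}_i\|X_i\Sigma\|_*$, which is at most $2^{-8}\operatorname{tr}\Sigma$. □

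### B. Proof of Proposition 2

Part (a) follows from the $\ell_2/\ell_1$ restricted isometry theorem of [2]. It states that, for $L\ge CN'r$ pairs of standard Gaussian vectors $g_l,g_l'\in\mathbb R^{N'}$, with probability at least $1-Ce^{-cL}$,

$$c\|X\|_F\le\frac1L\sum_l|g_l^TXg_l-g_l'^TXg_l'|\le C\|X\|_F$$

for all symmetric $X$ of rank at most $r$. Apply it to the real $2N\times2N$ representation of $H$, which has twice the rank and $\sqrt2$ times the Frobenius norm.

For (b), let $x$ be a unit vector, and sort the $2L$ numbers $|p_l^Hx|^2$, $|q_l^Hx|^2$ as $t_1\ge t_2\ge\cdots$. A standard Gaussian $j\times N$ matrix has norm at most $C(\sqrt N+\sqrt j+s)$, except with probability $2e^{-s^2}$. Take $s^2=N+2j\log(2eL/j)$ and a union bound over all subsets. With probability at least $1-Ce^{-N}$, for all $x$ and $j$,

$$t_1+\dots+t_j\le C\big(N+j\log(2eL/j)\big).$$

Let $j_0=\lceil N^2/L\rceil$. Since $j_0\log(2eL/j_0)\le2\sqrt{2Lj_0}\le CN$, the first $j_0$ terms have sum at most $CN$. The remaining terms satisfy

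$$\sum_{j>j_0}t_j^2\le C\sum_{j_0<j\le2L}\Big(\frac{N^2}{j^2}+\log^2\frac{2eL}j\Big)\le CL .$$

This proves (b) for $H=xx^H$. The general case follows by summing over an eigendecomposition of $H$. □

### C. Proof of Corollary 1

The iterates and $R-E$ lie in the space $\mathcal T=\{H=H^H:PHP=0\}$, whose elements have rank at most $2k$. Put $\Delta_t=R-E-R^{(t)}$. Then $r_l=\operatorname{tr}(A_l\Delta_t)+\zeta_l$, where $|\zeta_l|\le|\operatorname{tr}(A_lE)|+2\eta$.

Split $E$ into consecutive groups of $K$ eigenvalues. Their Frobenius norms sum to at most $\|E\|_F+\operatorname{tr}E/\sqrt K$. Proposition 2(a) and (7) therefore give $\bar\zeta=\frac1L\sum_l|\zeta_l|\le C\varphi$.

The matrix $J'=J-PJP$ is the orthogonal projection of $J$ onto $\mathcal T$. It satisfies $\operatorname{tr}(J'\Delta_t)\ge\bar r-\bar\zeta$. Proposition 2(a) also gives $\|J'\|_F\le\beta$ and $\alpha\|\Delta_t\|_F\le\bar r+\bar\zeta$. Consequently,

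$$\|\Delta_{t+1}\|_F^2\le\|\Delta_t\|_F^2-\frac{(\bar r-\bar\zeta)^2-\bar\zeta^2}{\beta^2}\le\Big(1-\frac{\alpha^2}{2\beta^2}\Big)\|\Delta_t\|_F^2+\frac{5\bar\zeta^2}{\beta^2}.$$

By (7) and (16), $\|\Delta_0\|_F\le CK\varphi$ and $\|E\|_F\le45\varphi$. The claim follows by iterating the recursion. □

### D. Proof of Theorem 2

We construct many matrices that explain the same data. Let $N_1=\lceil N/2\rceil$ and $N_2=N-N_1$. Let $g_m$ consist of the last $N_2$ coordinates of $a_m$. For $j\le N_1$, put

$$\xi_{jm}=|(a_m)_j|^2-1,\qquad H_j=N_2^{-2}\sum_m\xi_{jm}(g_mg_m^H-I).$$

The $\xi_{jm}$ are independent of the $g_m$. Exponential tail bounds and Chebyshev's inequality show that, except with probability $C/\log^2N$, for all $j$ and $m$,

$$|\xi_{jm}|\le C\log N,\qquad\sum_m\xi_{jm}^2\le2M,\qquad\Big|\frac{\|g_m\|_2^2}{N_2}-1\Big|\le C\sqrt{\frac{\log N}N}. \tag{20}$$

Condition on values of $\xi$ satisfying the first two bounds. For a fixed unit vector $x$ and index set $\mathcal I$, Bernstein's inequality gives

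$$\Big|\sum_{m\in\mathcal I}\xi_{jm}(|g_m^Hx|^2-1)\Big|\le C(\sqrt{Mt}+t\log N),$$

except with probability $2e^{-t}$. We use this twice, together with $M\ge N\log^2N$.

First take $t=CN$ and let $x$ range over a $1/4$-net of the sphere. This gives $\|H_j\|_2\le C\sqrt M/N^{3/2}$ for all $j$.

Next condition on $g_m$, take $x=g_m/\|g_m\|_2$ and $t=5\log N$, and let $\mathcal I$ contain all indices except $m$. The omitted term of $g_m^HH_jg_m$ is $\xi_{jm}(\|g_m\|_2^4-\|g_m\|_2^2)/N_2^2$. With (20), this gives, for all $j$ and $m$,

$$|g_m^HH_jg_m-\xi_{jm}|\le C\sqrt{M\log N}/N . \tag{21}$$

The two union bounds fail with total probability at most $C/N$.

Let $\delta=c\sqrt{N/M}$, with $c$ small enough that $\delta\le1/2$ and $\delta\|H_j\|_2\le1/(2N_2)$. Let $f_j$ be the $j$th coordinate vector of $\mathbb C^N$, and define

$$R_j=\delta f_jf_j^H+\begin{pmatrix}0&0\\0&\frac{1-\delta}{N_2}I-\delta H_j\end{pmatrix}.$$

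Then $R_j\succeq\delta f_jf_j^H$ and $\operatorname{tr}R_j\le2$. For the data $y_m=\|g_m\|_2^2/N_2$, the bounds (20) and (21) give

$$|a_m^HR_ja_m-y_m|=\delta\,\big|1-y_m+\xi_{jm}-g_m^HH_jg_m\big|\le C\sqrt{\frac{\log N}N}.$$

Thus every $R_j$ is consistent with $y$ under admissible noise.

Let $P$ be the rule's output on $y$. Since $\operatorname{rank}(I-P)\le N_1/2$, some $j\le N_1$ has $\|Pf_j\|_2^2\ge1/2$. For that $j$, $\|PR_jP\|_2\ge\delta/2$. □
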